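\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}\Large\bf
Strong asymptotics of multiple Hermite polynomials of mixed type
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We carry out the steepest descent analysis of the $(p+q)\times(p+q)$ Riemann-Hilbert problem for multiple Hermite polynomials of mixed type, which describes $n$ non-intersecting Brownian motions with $p$ starting points and $q$ endpoints. The numbers $p$, $q$ and the positions of the points are arbitrary. We assume that the fractions of paths at these points have positive limits, and that no proper partial sum of the limits at the starting points equals one at the endpoints. The second assumption can be dropped if the points are close together. We exclude the at most $p+q-2$ times at which groups of paths merge or split. We obtain strong asymptotics in the whole complex plane, the limiting zero distributions, and the limits of the recurrence coefficients. The lenses of the usual analysis are replaced by two trees, made of level curves in the space-time plane of the paths.
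\end{abstract}

\section{Introduction}

The Riemann-Hilbert problem of Fokas, Its and Kitaev \cite{FIK} and the steepest descent method of Deift and Zhou \cite{DZ} give asymptotic formulas for orthogonal polynomials at every point of the complex plane \cite{DKMVZ}. For the Gaussian weight these are the formulas of Plancherel and Rotach.

Building on \cite{VAGK}, Daems and Kuijlaars \cite{DK} introduced multiple orthogonal polynomials of mixed type and found a Riemann-Hilbert problem of size $p+q$ for them. With Gaussian weights it governs $n$ non-intersecting Brownian motions, of which $n_j$ start at $a_j$ and $m_l$ end at $b_l$, where $a_1<\dots<a_p$ and $b_1<\dots<b_q$. Their paper ends with the question whether the steepest descent method can be applied to this problem for general $p$ and $q$.

The known cases are listed in Table \ref{tab}. The closest result is that of Delvaux and Kuijlaars \cite{DelK2}. They allow all $p$ and $q$, and assume that $n_j/n\to\nu_j>0$ and $m_l/n\to\mu_l>0$, with
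\begin{align}\label{nonres}
\nu_1+\dots+\nu_j\neq\mu_1+\dots+\mu_l\qquad\mbox{for }1\le j<p,\ 1\le l<q.
\end{align}
They also need a sufficiently low temperature, which means that the points are far apart and that the paths form $p+q-1$ well separated groups. Other methods give local statistics of the paths for regular boundary data \cite{AH,Hu} and a matrix model \cite{Kos}, but not the asymptotics of the polynomials.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|p{7.2cm}|l|}\hline
Size & Assumptions & Reference\\ \hline\hline
$p=1$, $q=2$ & equal fractions & \cite{ABK,BK}\\ \hline
$p=q=2$ & equal fractions, small separation & \cite{DKV}\\ \hline
$p=q=2$ & $n_1=m_1$, large or critical separation & \cite{DelK1,DKZ}\\ \hline
all $p,q$ & (\ref{nonres}), low temperature & \cite{DelK2}\\ \hline
all $p,q$ & (\ref{nonres}) or small separation; at most $p+q-2$ times excluded & Theorem \ref{main}\\ \hline
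\end{tabular}
\end{center}
\caption{Steepest descent analyses of the Riemann-Hilbert problem for multiple Hermite polynomials.}\label{tab}
\end{table}

In this paper we remove the restriction on the temperature. Under (\ref{nonres}), for all positions of the points and for all but at most $p+q-2$ times, we solve the Riemann-Hilbert problem up to a factor $I+O(1/n)$ in the whole complex plane. This is Theorem \ref{main}. It yields Plancherel-Rotach formulas, the limiting distributions of the zeros, which in general are not real, and the limits of the recurrence coefficients. The formulas are written in terms of a rational curve, whose existence is proved in section 2.

The main difficulty is the choice of contours. The curve has $p+q$ sheets, and outside the low temperature regime it has non-real branch points. Stokes lines from different branch points can cross and create new ones \cite{BNR}. For $q=1$ there is a contour integral for the polynomials which organizes these lines, but for $p,q\ge2$ no such integral is available. Its natural substitute, an integral over the curve, has saddle points that do not belong to any sheet.

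We use instead a phase function on the real space-time plane of the Brownian paths. It is the complex action of the limit shape, defined in section 3, plus the exponent of the heat kernel. This function is not analytic. However, its critical points correspond exactly to the sheets, and away from them it is an orientation preserving local diffeomorphism. In section 4 we show that its level curves form one tree on the starting points and one on the endpoints. In section 5 the incidence matrices of these trees take the place of all lenses. Sections 6 and 7 contain the consequences.

Several ingredients have a history. The complex Burgers equation for the limit shape is due to Matytsin \cite{Mat}, see also \cite{Gu,Hu}, and rational curves for polygonal boundary data go back to Kenyon and Okounkov \cite{KO}. The encoding of Stokes data by Morse theory is familiar from \cite{Ph}, and related structures appear in \cite{GMN,STWZ}. Outer parametrices built from half-differentials are used in \cite{BK,Kor}.

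\section{The Riemann-Hilbert problem and its spectral curve}

\subsection{Multiple Hermite polynomials of mixed type}

Fix $t\in(0,1)$, let $\vec n$ and $\vec m$ have positive entries with $|\vec n|=|\vec m|=n$, and put
\[
w_{1,j}(x)=e^{-\frac{n}{2t}(x-a_j)^2},\qquad w_{2,l}(x)=e^{-\frac{n}{2(1-t)}(x-b_l)^2}.
\]
By \cite[Theorem 3.1 and Lemma 6.1]{DK} there is a unique analytic function $Y:\C\setminus\R\to\C^{(p+q)\times(p+q)}$ with
\begin{align*}
&Y_+=Y_-\begin{bmatrix}I_p&\vec w_1^{\,t}\vec w_2\\0&I_q\end{bmatrix}\quad\mbox{on }\R,\\
&Y(x)=\big(I+Y^{(1)}/x+O(x^{-2})\big)\diag(x^{n_1},\dots,x^{n_p},x^{-m_1},\dots,x^{-m_q})\quad\mbox{as }x\to\infty.
\end{align*}
The entries $Y_{k,1},\dots,Y_{k,p}$ are multiple Hermite polynomials of mixed type. For $k\le p$ they belong to the pair $(\vec n+\vec e_k,\vec m)$, with the type II normalization. For $k=p+l$ they are $-2\pi i$ times those of $(\vec n,\vec m-\vec e_l)$, with the type I normalization. We write $Q_k=\sum_{j\le p}Y_{k,j}w_{1,j}$ for the linear forms. The matrix
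\[
\Psi=Y\diag(w_{1,1},\dots,w_{1,p},w_{2,1}^{-1},\dots,w_{2,q}^{-1})
\]
has the constant jump
\begin{align}\label{J}
\Psi_+=\Psi_-J,\qquad J=I+(\vec1,\vec0)^t(\vec0,\vec1).
\end{align}
Here and below, row vectors are split into blocks of lengths $p$ and $q$.

\subsection{The spectral curve}

\begin{definition}
Let $\nu_j,\mu_l>0$ with $\sum\nu_j=\sum\mu_l$. A \emph{spectral curve} for the data $(a,b,\nu,\mu)$ is a pair of real rational functions
\[
\alpha(z)=\alpha_0-\sum_{l=1}^q\frac{r_{p+l}}{z-z_{p+l}},\qquad
\beta(z)=\beta_0+\sum_{j=1}^p\frac{r_j}{z-z_j},
\]
with all $r_k>0$ and $z_1<\dots<z_p<z_{p+q}<\dots<z_{p+1}$, such that
\begin{align}\label{data}
\alpha(z_j)=a_j,\quad r_j\alpha'(z_j)=\nu_j,\quad
\beta(z_{p+l})=b_l,\quad -r_{p+l}\beta'(z_{p+l})=\mu_l.
\end{align}
\end{definition}

The point $z=\infty$ is an ordinary point of the circle $\R\cup\{\infty\}$, and statements about it are to be read in the coordinate $-1/z$. On this circle $\alpha'>0>\beta'$. We put
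\[
f=\beta-\alpha,\qquad X_s=(1-s)\alpha+s\beta=\alpha+sf,\qquad 0<s<1.
\]
The poles cut the circle into $p+q$ intervals. We call $I_p=(z_p,z_{p+q})$ and the interval $I_0$ containing $\infty$ \emph{outer}. The others are \emph{inner}, and we write $I_j=(z_j,z_{j+1})$ for $1\le j<p$.

For real $y$ the equation $X_s(z)=y$ has $p+q$ roots, counted with multiplicity. The signs of $X_s$ near the poles show that each of the $p+q-2$ inner intervals contains an odd number of them, and each outer interval an even number. So exactly one of the following holds:
\begin{enumerate}
\item[(i)] there is one pair of non-real roots, and they are simple;
\item[(ii)] one inner interval contains three roots;
\item[(iii)] one outer interval contains two roots.
\end{enumerate}
Let $\C^\pm$ be the upper and lower half planes. For $z\in\C^+$ the number $X_s(z)$ is real for exactly one $s$, namely
\begin{align}\label{sz}
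s(z)=\sum_{k>p}\frac{r_k}{|z-z_k|^2}\Big/\sum_{k=1}^{p+q}\frac{r_k}{|z-z_k|^2}.
\end{align}
By (i) we have $X_{s(z)}'(z)\ne0$. Hence $d\alpha$ and $d\beta$ have no common zero, and we can fix a continuous function $\chi$ on $\C^+$ with
\[
\chi(z)^2=X'_{s(z)}(z).
\]

\subsection{Conditions for existence}

\begin{theorem}\label{exist}
\begin{enumerate}
\item[\rm(a)] If some data have a spectral curve, then so do all nearby data, and it can be chosen to depend continuously on them.
\item[\rm(b)] A spectral curve exists if {\rm(\ref{nonres})} holds, and also if
\begin{align}\label{small}
(a_p-a_1)(b_q-b_1)<\frac1{pq}\sum_j\nu_j.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
After a real M\"obius change of $z$ we may assume $z_1=0$, $z_{p+1}=1$ and $r_1=1$. Then (\ref{data}) defines a map $\Pi$ from an open set of $2p+2q-1$ parameters into the set of data, which has the same dimension.

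(a) Let $(\dot\alpha,\dot\beta)$ be in the kernel of $d\Pi$. Near $z_j$ we use $\alpha$ as a coordinate. Then $\beta-\nu_j/(\alpha-a_j)$ is analytic, and so the variation of $\beta$ at fixed $\alpha$ has no pole. Thus $\dot\beta\,d\alpha-\dot\alpha\,d\beta$ is regular at $z_j$, and similarly at $z_{p+l}$. Being a holomorphic differential on the sphere, it vanishes. Since $d\alpha$ and $d\beta$ have no common zero, $v=\dot\alpha/\alpha'=\dot\beta/\beta'$ is a holomorphic vector field, that is, a polynomial of degree at most two. The normalization gives $v(0)=v'(0)=v(1)=0$, so $v=0$. Hence $\Pi$ is a local diffeomorphism.

(b) Let $\mathcal G$ be the open set of data satisfying (\ref{nonres}) or (\ref{small}). It is connected, since we can always reach (\ref{small}) by contracting the $a_j$. It is also dense, so it meets the open image of $\Pi$. It remains to show that the image is closed in $\mathcal G$.

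As in \cite{Pen} we use $\lambda_{kk'}=|z_k-z_{k'}|/\sqrt{r_kr_{k'}}$. For any four poles these numbers satisfy Ptolemy's relation: the product for the two crossing chords is the sum of the products for the other two pairings. In the rest of the proof $j,j'\le p$ and $k,k'>p$. From (\ref{data}),
\begin{align}\label{lambda}
\nu_j=\sum_k\lambda_{jk}^{-2},\qquad |a_{j'}-a_j|=\sum_k\frac{\lambda_{jj'}}{\lambda_{jk}\lambda_{j'k}},
\end{align}
and the same formulas, with the two kinds of indices exchanged, hold for $\mu$ and $b$.

Take a sequence of curves whose data converge in $\mathcal G$. By (\ref{lambda}) all the $\lambda$'s are bounded away from zero, and we may assume that they converge in $(0,\infty]$. Join $j$ and $k$ by an edge if $\lambda_{jk}$ stays bounded. By (\ref{lambda}) this graph has no isolated vertex.

Suppose it is not connected. If two edges $jk$ and $j'k'$ cross, then $jk'$ is an edge by Ptolemy's relation. So edges of different components do not cross. The component of the vertex $1$ therefore has the form $\{1,\dots,i\}\cup\{p+1,\dots,p+l\}$, and (\ref{nonres}) fails in the limit. Next choose an edge $jk$ with $\lim\lambda_{jk}^{-2}\ge\frac1{pq}\sum_i\nu_i$, and an edge $j'k'$ in another component. Then
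\[
|a_{j'}-a_j|\,|b_{k'-p}-b_{k-p}|\ge\lambda_{jk}^{-2}\,\frac{\lambda_{jj'}\lambda_{kk'}}{\lambda_{j'k}\lambda_{jk'}}
=\lambda_{jk}^{-2}\Big(1-\frac{\lambda_{jk}\lambda_{j'k'}}{\lambda_{j'k}\lambda_{jk'}}\Big).
\]
The last factor tends to $1$, so (\ref{small}) fails as well. This is a contradiction.

So the graph is connected. Call a set of vertices tight if the $\lambda$'s of all its pairs stay bounded. By (\ref{lambda}), a vertex together with its neighbours is tight. By Ptolemy's relation, the union of two tight sets with two common vertices is tight. Hence all the $\lambda$'s are bounded. Now $r_{p+1}^{-1/2}=\lambda_{1,p+1}$, and $r_i^{-1/2}=\lambda_{1i}+r_{p+1}^{1/2}\lambda_{i,p+1}$ for every $i$. So the $r_i$ and the distances between the poles stay in a compact subset of $(0,\infty)$. Then $\alpha_0$ and $\beta_0$ are bounded too, and a subsequence of the curves converges to a spectral curve for the limiting data.
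\end{proof}

\section{The limit shape}

In this section and the next we fix a spectral curve with $\sum\nu_j=1$. We write $N_j=\nu_1+\dots+\nu_j$, $N_0=0$, and
\[
S_s(z)=-\frac s2f(z)^2-\int_\infty^zf\,d\alpha,\qquad\mbox{so that }S_s'=-fX_s'.
\]
The path of integration lies in the half plane of $z$, and in $\C^+$ if $z$ is real. Then $\Im S_s=\pi N_j$ on $I_j$ for $0\le j\le p$. At the time $t$ we write $X=X_t$, and we call $h=\Re S_t$ the \emph{height} and $\Im S_t$ the \emph{level} of a point. The height is single valued. By (\ref{data}) there are constants $\ell_k$ such that
\begin{align}\label{Sinf}
S_t=\begin{cases}
-\dfrac{(X-a_j)^2}{2t}+\nu_j\log X+\ell_j+O(1/X)&\mbox{as }z\to z_j,\\[8pt]
\dfrac{(X-b_l)^2}{2(1-t)}-\mu_l\log X+\ell_{p+l}+O(1/X)&\mbox{as }z\to z_{p+l},
\end{cases}
\end{align}
for suitable branches.

For $(y,s)\in\R\times(0,1)$ we select a root $z(y,s)$ of $X_s(z)=y$. It is the root in $\C^+$ in case (i), the middle one of the three in case (ii), and the first of the two in case (iii). This selection is continuous, because a non-real pair can only become real at a multiple root. By (\ref{sz}) it maps the region where (i) holds diffeomorphically onto $\C^+$, and there
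\begin{align}\label{dz}
\chi^2\,dz=dy-f\,ds.
\end{align}
We regard $f$ and $S=S_s(z(y,s))$ as functions of $(y,s)$. Where the selected root is simple we find
\begin{align}\label{dS}
dS=-f\,dy+\tfrac12f^2\,ds.
\end{align}
The right-hand side is continuous, and the remaining points lie on an algebraic curve. So $S$ is $C^1$ and (\ref{dS}) holds everywhere. Put
\[
N(y,s)=\frac1\pi\Im S,\qquad \rho(y,s)=-\frac1\pi\Im f.
\]
Then $\partial_yN=\rho\ge0$ and $\partial_sN=-\rho\Re f$, and $\rho>0$ exactly in case (i). The function $N(\cdot,s)$ increases from $0$ to $1$, and is constant for large $|y|$.

For real $z$ we have $X_s'(z)=(\alpha'-\beta')(s(z)-s)$, with $s(z)$ as in (\ref{sz}). Let $s_j$ be the maximum of $s(z)$ on $I_j$, for $1\le j<p$.

\begin{definition}
The \emph{exceptional times} are $s_1,\dots,s_{p-1}$ and the minima of $s(z)$ on the other $q-1$ inner intervals.
\end{definition}

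From now on $t$ is not exceptional, and a \emph{root} is a solution $\zeta$ of $X(\zeta)=x$. For $1\le j<p$ let $\Gamma_j=\{x\in\R: N(x,t)=N_j\}$. This is a point or a compact interval.

\begin{lemma}\label{ineq}
\begin{enumerate}
\item[\rm(a)] Let $x$ be real. Of two neighbouring simple roots in the same interval, the one with $X'>0$ is higher. If one of them is a double root and the other has $X'<0$, then the double root is higher.
\item[\rm(b)] If $t<s_j$, then $X'$ has two zeros on $I_j$, both simple, and $\Gamma_j$ is the interval between the two critical values.
\item[\rm(c)] If $t>s_j$, then $X'<0$ on $I_j$, and for $x\in\Gamma_j$ the root in $I_j$ is higher than $z(x,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $S_t(\zeta')-S_t(\zeta)=\int_\zeta^{\zeta'}(X-x)f'\,dz$, and $f'<0$.

(b) The function $X$ runs from $+\infty$ to $-\infty$ on $I_j$ and is not monotone. Every $x$ with three roots in $I_j$ lies in $\Gamma_j$, which is therefore not a point. At the value of a triple root we would have $\rho>0$ on both sides, and this is impossible. At the value of a double root we have $\rho>0$ on one side, so this value is an endpoint of $\Gamma_j$.

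(c) For $s\ge s_j$ there is one solution $\zeta(y,s)\in I_j$ of $X_s(\zeta)=y$. Put $\Delta=\Re(S_s(\zeta)-S)$. Follow a solution of $dy/ds=\Re f(y,s)$ backwards from $(x,t)$ to the time $s_j$. Along it $N=N_j$, so it stays bounded, and by (\ref{dS})
\[
\frac{d\Delta}{ds}=\frac12\,|f(\zeta)-f(y,s)|^2.
\]
At time $s_j$ there is a triple root in $I_j$. Its value is the only point where $N(\cdot,s_j)=N_j$, so our curve arrives there, with $\Delta=0$. For $s$ slightly larger than $s_j$ the selected root is close to $I_j$, but it is not real, since $I_j$ contains only one root. There $d\Delta/ds>0$. Hence $\Delta(x,t)>0$.
\end{proof}

Time reversal replaces $s$ by $1-s$ and $(\alpha(z),\beta(z))$ by $(\beta(-z),\alpha(-z))$. It exchanges $(a,\nu)$ with $(b,\mu)$, and sends $z(y,s)$, $f$, $S$ to $-\bar z$, $-\bar f$, $-\bar S$. So the lemma has a counterpart for the other inner intervals. In particular, real roots are at most double.

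\section{Two trees}

We call $x$ a \emph{branch point} if it has a multiple root. For non-real $x$ no root is real. Letting $x\to\infty$ we see that $p$ roots lie in the half plane opposite to $x$, and $q$ in the half plane of $x$. We call them \emph{past} and \emph{future} roots, since $\Im X=(t-s(z))\Im f$ and $\Im f<0$ on $\C^+$. By (\ref{Sinf}) and analytic continuation, the difference of the values of $S_t$ at two roots is nowhere locally constant.

We use matrices whose rows are indexed by roots, and the following relation between them.

\begin{definition}
Let $x$ not be a branch point. Two matrices $T$ and $T'$ are \emph{equivalent at $x$} if $T'=UT$, where $(U-I)_{\zeta,\zeta'}=0$ unless $h(\zeta)<h(\zeta')$. In other words, one may add to each row a combination of the rows of strictly higher roots.
\end{definition}

\begin{remark}\label{dense}
Constant matrices that are equivalent at $x$ are equivalent at all nearby points. Conversely, if two invertible constant matrices are equivalent on a dense subset of a neighbourhood of $x$, then they are equivalent at $x$. This follows from the minimum principle for the harmonic functions $h(\zeta')-h(\zeta)$.
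\end{remark}

\subsection{The phase function}

Let $x=\xi-i\eta$ with $\eta>0$. On the strip $\R\times(0,t)$ we define
\begin{align}\label{phi}
\phi(y,s)=S(y,s)-\frac{(x-y)^2}{2(t-s)},\qquad
V=\Im\phi=\pi N(y,s)+\eta\,\frac{\xi-y}{t-s}.
\end{align}
With $g=(x-y)/(t-s)$, formula (\ref{dS}) gives the factorization on which the paper rests:
\begin{align}\label{factor}
d\phi=(g-f)\Big(dy-\frac{f+g}2\,ds\Big),\qquad g-f=\frac{x-X(z(y,s))}{t-s}.
\end{align}
Since $\Im(f+g)<0$, the map $\phi$ is an orientation preserving local $C^1$ diffeomorphism, except at the past roots. Near a past root $\zeta$ of multiplicity $k$, (\ref{dz}) and (\ref{factor}) show that $\phi$ is real analytic in $z$, with
\begin{align}\label{local}
\phi=S_t(\zeta)+c\,(z-\zeta)^{k+1}+O(|z-\zeta|^{k+2}),\qquad c\neq0.
\end{align}
For $k=1$ we have $c=-X'(\zeta)\chi(\zeta)^2/(2t-2s(\zeta))$.

An \emph{ascending curve} is a level curve of $V$, run in the direction in which $\Re\phi$ increases. This direction is $(\partial_sV,-\partial_yV)$. By (\ref{local}), $k+1$ ascending curves start at $\zeta$.

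\begin{lemma}\label{ends}
For small $\epsilon>0$, locally uniformly in $x$, the following hold.
\begin{enumerate}
\item[\rm(a)] If $t-\epsilon\le s<t$, then $\partial_yV<0$.
\item[\rm(b)] If $0<s\le\epsilon$, then $\partial_yV>0$ on $p$ open intervals $G_1(s),\dots,G_p(s)$, and $\partial_yV<0$ outside their closures. The interval $G_j(s)$ tends to $a_j$ as $s\to0$, and $N_{j-1}\le N\le N_j$ on it. Its endpoints are strict local extrema of $V$ on $\R\times[s,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_yV=\pi\rho-\eta/(t-s)$, and (a) follows. By (\ref{sz}), for small $s$ the set $s(z)=s$ in $\C^+$ consists of $p$ arcs, close to half circles about the $z_j$. With $\theta=\arg(z-z_j)\in[0,\pi]$ we find on the $j$th arc
\[
y=a_j+2\sqrt{\nu_js}\cos\theta+O(s),\qquad f=\sqrt{\nu_j/s}\,\big(e^{-i\theta}+O(\sqrt s)\big),
\]
and the error terms may be differentiated in $\theta$. So $\rho$ increases from zero to a large maximum and then decreases to zero. This gives the intervals $G_j(s)$. At their endpoints $\Im f=\Im g$ is bounded, so $\Re f$ is large, negative on the left and positive on the right. Hence $\partial_sV=\Im g\,\Re(f-g)$ is positive at the left endpoint, which is a minimum in $y$, and negative at the right endpoint, which is a maximum in $y$.
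\end{proof}

The level sets of $V$ in $\R\times[\epsilon,t-\epsilon]$ are compact. So an ascending curve from a past root reaches either the boundary of this strip or a higher root. In the second case we continue along any ascending curve from that root. By Lemma \ref{ends} the curve finally leaves the strip transversally, through the line $s=t-\epsilon$ or through some $G_j(\epsilon)$. We then say that it \emph{ends} at the vertex $0$, or at the vertex $j$. This does not depend on $\epsilon$. Letting $\epsilon\to0$, we see that a curve which ends at $j\ge1$ has its level in
\begin{align}\label{range}
[\pi N_{j-1},\pi N_j]+\eta(\xi-a_j)/t.
\end{align}

\subsection{The past tree}

Suppose $x$ is not a branch point. For each root $\zeta$ we choose a value $\kappa$ of $\sqrt{-X'(\zeta)}$. The two ascending curves from a past root form an \emph{edge}, and we orient it so that $\kappa\chi\,dz>0$ at $\zeta$. Let $[j]$ be the $j$th unit row vector of length $p$, and let $[0]=0$. We define the $p\times p$ matrix $E(x)$ by giving to $\zeta$ the row
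\[
[\mbox{tail of its edge}]-[\mbox{head of its edge}].
\]

Now let $x_0\in\C^-$ be arbitrary, and draw a small disk around each of its past roots. If the root has multiplicity $k$, then its level set crosses the circle transversally in $2k+2$ points, of which $k+1$ are \emph{exits} of ascending curves. Choose one of the possible ends for each exit. Let $x$ be close to $x_0$ and not a branch point. The edges of its $k$ roots in the disk leave the disk close to the exits, and so they form a \emph{local graph} on the exits. For $k=1$ this is one edge joining the two exits. Replacing each exit by its chosen end, we obtain an incidence matrix $\widetilde E(x)$.

\begin{lemma}\label{stable}
If $x$ is close enough to $x_0$ and all local graphs are trees, then $E(x)$ is equivalent to $\widetilde E(x)$ at $x$. In particular, if $x_0$ is not a branch point, then every choice of $E(x_0)$ is equivalent at $x$ to every choice of $E(x)$, for $x$ equal or close to $x_0$.
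\end{lemma}

\begin{proof}
For a disk $B$, let $L_B$ be the span of the rows of $\widetilde E(x)$ that belong to disks with higher centres. Since the local graphs are connected, the chosen ends of all exits of one such higher disk are congruent modulo $L_B$. By downward induction on the height, all possible ends of a given exit of $B$ are congruent modulo $L_B$.

The function $\phi$ depends continuously on $x$ in the local $C^1$ topology. So an ascending curve for $x$ that leaves $B$ near an exit follows the curve for $x_0$, until it crosses the boundary of the strip or enters a higher disk. In the second case it leaves that disk near one of its exits, and the argument repeats. Its end is therefore one of the possible ends for $x_0$. Thus the rows of $E(x)$ and $\widetilde E(x)$ that belong to $B$ agree modulo $L_B$.
\end{proof}

\begin{lemma}\label{tree}
The edges form a tree on $\{0,1,\dots,p\}$. For large $|x|$, if the $j$th root is the one near $z_j$, then $E(x)$ is equivalent to a constant diagonal matrix with entries $\pm1$.
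\end{lemma}

\begin{proof}
For large $|x|$ the root near $z_j$ has level $\eta(\xi-a_j)/t+O(1)$, by (\ref{Sinf}). So if $\eta$ exceeds some constant $C$, then the levels are distinct, and by (\ref{range}) the two curves from this root can only end at $0$ or $j$. They have different ends, since $V$ is strictly monotone on $G_j(\epsilon)$ and on the line $s=t-\epsilon$. Hence $E(x)$ is diagonal with entries $\pm1$. On the two half strips where $\eta\le C+1$ and $|\xi|$ is large, the heights are distinct. So there the equivalence relation is constant, and by Lemma \ref{stable} so is the class of $E(x)$.

Lemma \ref{stable} also shows that $|\det E(x)|$ is locally constant. It is therefore always $1$, and a graph with an invertible reduced incidence matrix is a tree.
\end{proof}

\subsection{The past tree near the real line}

Let $x$ tend to $x_0\in\R$ from below. The past roots tend to the simple real roots with $X'<0$, and to the root in $\C^+$ or the double root if there is one. So $p-1$ of them tend to simple roots, one in each of $I_1,\dots,I_{p-1}$. We call the remaining one \emph{principal}. Its level tends to $\pi N(x_0,t)$. It is uniquely determined, except in case (b) of the next lemma.

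\begin{lemma}\label{real}
For $x\in\C^-$ close to $x_0$, the matrix $E(x)$ is equivalent to the incidence matrix of a fixed oriented tree, which is as follows.
\begin{enumerate}
\item[\rm(a)] Except in case {\rm(b)}, the principal root has an edge $\{j_0,0\}$, where $N_{j_0-1}\le N(x_0,t)\le N_{j_0}$, and the non-principal root near $I_j$ has the edge $\{j,j+1\}$. If $\rho(x_0,t)>0$ and $\kappa$ is close to $-i\chi$, then the principal edge points to $0$.
\item[\rm(b)] If $t<s_j$ and $x_0$ is an interior point of $\Gamma_j$, then the two roots near $I_j$ have the edges $\{j,0\}$ and $\{j+1,0\}$. For $j'\ne j$ the root near $I_{j'}$ has the edge $\{j',j'+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to find the unoriented tree, since the orientations are then constant by Lemma \ref{stable}. Curves of different levels are disjoint, and $V$ decreases along $s=t-\epsilon$. This gives the following rule.
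\begin{itemize}
\item[$(*)$] If edges $\{i,0\}$ and $\{k,0\}$ with $i<k$ have different levels, then the first has the greater level.
\end{itemize}

Suppose first that $N(x_0,t)$ differs from $N_1,\dots,N_{p-1}$. By (\ref{range}) the principal edge is $\{j_0,0\}$, and the edge of the root near $I_j$ joins two of $0,j,j+1$. Assume that this edge is $\{k,0\}$. Then $k\ne j_0$, because the graph is a tree. If $j_0\le j$, then $j_0<k$ and $N(x_0,t)<N_j$, contrary to $(*)$. The case $j_0>j$ is symmetric. So the edge is $\{j,j+1\}$.

Now let $x_0\in\Gamma_j$. Two roots have levels close to $\pi N_j$. Their edges are two sides of the triangle $0,j,j+1$, so one of them contains $0$. The argument just given then shows that the other edges are $\{j',j'+1\}$, $j'\ne j$. The edge of either of the two roots is locally constant as long as it does not run into the other root. For that, the other root must be higher and have the same level.

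If $t>s_j$, then the root near $I_j$ is the higher one near all of $\Gamma_j$, by Lemma \ref{ineq}(c). So its edge is $\{j,j+1\}$, as it is just outside $\Gamma_j$. The two possibilities for the principal edge are then equivalent.

If $t<s_j$, write $\Gamma_j=[x_1,x_2]$. Let $\zeta$ and $\zeta'$ be the two roots, with $\zeta<\zeta'$ on $\Gamma_j$. Just to the left of $x_1$ the root $\zeta$ is principal and has the edge $\{j,0\}$. Near $x_1$ it is higher than $\zeta'$, by Lemma \ref{ineq}(a). Just below $(x_1,x_2)$ the two levels differ, since $S_t(\zeta)-S_t(\zeta')$ is real on this interval and has the non-zero derivative $f(\zeta')-f(\zeta)$. So $\zeta$ has the edge $\{j,0\}$ near $[x_1,x_2)$. In the same way $\zeta'$ has the edge $\{j+1,0\}$ near $(x_1,x_2]$. This proves (b). Near $x_1$ and $x_2$ the principal root is the higher one, so up to equivalence the other edge is $\{j,j+1\}$.

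It remains to find the orientation. Let $\rho_0=\rho(x_0,t)>0$ and $u=\Re f(x_0,t)$, and put $x=x_0-i\eta$, $y=x_0+\eta w$, $s=t-\eta\tau$. As $\eta\to0$,
\[
\eta^{-1}\big(V-\pi N(x_0,t)\big)\to(\pi\rho_0-1/\tau)(w+u\tau)+u,
\]
with all derivatives, on compact subsets of $\tau>0$. The limit has a non-degenerate saddle at $\tau=1/(\pi\rho_0)$. One of its ascending curves runs along $w=-u\tau$ towards $\tau=0$. For small $\eta$ the corresponding curve of $V$ thus reaches times after which $\partial_yV<0$ everywhere, and it ends at $0$. At the saddle it has, in the limit, $dy=u\,ds$ and $ds>0$. So $-i\chi^2dz=\pi\rho_0\,ds>0$ by (\ref{dz}).
\end{proof}

\subsection{The future tree and the matrix $T$}

For $x\in\C^+$ we use the same function $\phi$ on $\R\times(t,1)$. Time reversal sends it to $-\bar\phi$. So its \emph{descending} curves through the future roots form a tree on $\{0,1,\dots,q\}$. We orient the edges again by $\kappa\chi\,dz>0$, and call the incidence matrix $F(x)$. Lemmas \ref{stable}--\ref{real} apply, with two changes. Rows are now altered by the rows of \emph{lower} roots, and for $\kappa$ close to $-i\chi$ the principal edge points \emph{away} from $0$. Hence $-F(x)^{-t}$ is well defined up to equivalence. Its $(\zeta,l)$ entry is $\pm1$ if the path from $0$ to $l$ passes along or against the edge of $\zeta$, and is zero otherwise.

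\begin{definition}\label{defT}
For non-real $x$ that is not a branch point, $T(x)$ is the matrix of size $p+q$ with the following rows. A past root in $\C^+$ has its row of $E(x)$, followed by $q$ zeros. A future root in $\C^+$ has $p$ zeros, followed by its row of $-F(x)^{-t}$. A root $\zeta\in\C^-$ with square root $\kappa$ has the row of $(\bar\zeta,\bar\kappa)$ in $T(\bar x)$ if it is a past root, and minus that row if it is a future root.
\end{definition}

The entries of $T(x)$ are $0$ and $\pm1$, and its determinant is $\pm1$. A simple real root becomes a past root on both sides of $\R$ if $\kappa$ is real, and a future root if $\kappa$ is imaginary. Therefore:
\begin{align}\label{same}
\mbox{with the trees of Lemma \ref{real}, a simple real root has the same row on both sides of $\R$.}
\end{align}

\section{The steepest descent analysis}

Our standing assumptions are now the following.
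\begin{itemize}
\item[(A)] The points $a_j$, $b_l$ are fixed, and $n_j/n\to\nu_j>0$, $m_l/n\to\mu_l>0$. The limiting data have a spectral curve, and $t$ is not one of its exceptional times.
\end{itemize}
By Theorem \ref{exist} the curve exists if (\ref{nonres}) or (\ref{small}) holds, and the data $(a,b,\vec n/n,\vec m/n)$ have curves that converge to it. The matrices $T(x)$, their equivalence, and the terms branch point and bulk refer to the limiting curve. The \emph{bulk} is the set where $\rho(x,t)>0$. All functions in the asymptotic formulas are built from the $n$-dependent curve. For this curve $e^{nS_t}$ is single valued.

Write $X=\mathrm{const}+\sum_kc_k/(z-z_k)$, so that $c_j=tr_j$ and $c_{p+l}=-(1-t)r_{p+l}$. To a simple root we attach the column vector
\begin{align}\label{Omega}
\Omega(\zeta)=\frac{e^{nS_t(\zeta)}}{\kappa}\,v(\zeta),\qquad
v(z)=\Big(\frac1{z-z_1},\dots,\frac1{z-z_{p+q}}\Big)^t.
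\end{align}
Let $W(x)=M(x)\diag(e^{nS_t(\zeta)})$ be the matrix with these columns. The identity
\[
\sum_k\frac{c_k}{(z-z_k)(z'-z_k)}=-\frac{X(z)-X(z')}{z-z'}
\]
gives $M^t\diag(c_k)M=I$. So $M$ and $M^{-1}$ are bounded away from the branch points. If invertible matrices $T$ and $T'$ are equivalent at $x_0$, it follows that near $x_0$
\begin{align}\label{expsmall}
WT'(WT)^{-1}=I+O(e^{-cn}),\qquad c>0.
\end{align}
The product $WT(x)$ does not depend on the order of the roots or on the signs of the $\kappa$'s.

For large $|x|$ we take as $k$th root the one near $z_k$. By Lemma \ref{tree} and (\ref{same}) we can choose the $\kappa$'s analytically in $x$ so that $T(x)$ is equivalent to $I$. Then (\ref{Sinf}) gives
\begin{align}\label{D}
W(x)=(I+O(1/x))\,D\diag\big(x^{n_j}w_{1,j}(x),\,x^{-m_l}w_{2,l}(x)^{-1}\big)\quad\mbox{as }x\to\infty.
\end{align}
This defines the constant diagonal matrix $D$. Its entries are $D_k=\pm c_k^{-1/2}e^{n\ell_k}$.

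\subsection{Local parametrices}

\begin{definition}
A \emph{local parametrix} on a fixed disk $B$ is an $n$-dependent analytic matrix function $P$ on $B\setminus\R$, with $P_+=P_-J$ on $B\cap\R$, that has the following property. Every point of $B$ that is not a branch point has a neighbourhood in which
\[
P=(I+O(1/n))\,WT_\pm\qquad\mbox{for }\pm\Im x>0.
\]
Here $T_\pm$ are constant, $T_+=T_-J$ if the point is real, and $T_\pm$ is equivalent to $T(x)$ for a dense set of these $x$.
\end{definition}

Let $P$ and $\widetilde P$ be two local parametrices. At real points $T_+\widetilde T_+^{-1}=T_-\widetilde T_-^{-1}$. So Remark \ref{dense} and (\ref{expsmall}) give
\begin{align}\label{match}
P\widetilde P^{-1}=I+O(1/n)
\end{align}
near every common point, real or not, that is not a branch point. Moreover $(\det P)^2\prod_kc_k\prod_\zeta e^{-2nS_t(\zeta)}$ is analytic in $B$, and it is $1+O(1/n)$ away from the branch points. By the maximum principle, $P$ is invertible on compact subsets of $B$ for large $n$.

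\begin{lemma}\label{param}
Every $x_0\in\C$ is the centre of a disk with a local parametrix.
\end{lemma}

\begin{proof}
There are five cases.

(a) \emph{Non-real points that are not branch points.} By Lemma \ref{stable} we can take $P=WT(x_0)$.

(b) \emph{Real points where all roots are real and simple.} By (\ref{same}), Lemma \ref{real} gives one matrix $T_0=\diag(E,-F^{-t})$ for both sides. We have
\[
T_0JT_0^{-1}=I-\begin{bmatrix}0&(E\vec1^{\,t})(F\vec1^{\,t})^t\\0&0\end{bmatrix}.
\]
The vectors $E\vec1^{\,t}$ and $F\vec1^{\,t}$ are supported on the edges that contain the vertex $0$. By Lemma \ref{real} these edges belong to the two or three roots that share an interval. Among those roots the past and future ones alternate, and the future ones are higher by Lemma \ref{ineq}(a). So $T_0J$ is equivalent to $T_0$. We take $P=WT_0$ in $\C^-$ and $P=WT_0J$ in $\C^+$.

(c) \emph{The bulk.} Both trees are as in Lemma \ref{real}(a). The non-principal roots are real at $x_0$, and have rows $T_\zeta$ that serve on both sides. For analytic column vectors $C_+$ and $C_-$ we put
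\begin{align}\label{Preal}
P=\sum_{\zeta\ \text{non-principal}}\Omega(\zeta)T_\zeta+(C_+-C_-)\,([j_0],\vec0)+C_\pm\,(\vec0,\vec1)\qquad\mbox{in }\C^\pm.
\end{align}
Since $T_\zeta(\vec1,\vec0)^t=0$, we have $P_+=P_-J$.

Let $\zeta$ be the root that lies in $\C^+$ at $x_0$, with $\kappa=-i\chi(\zeta)$ for real $x$. Let $\zeta^*$ be the root that equals $\bar\zeta$ for real $x$, with the square root $\bar\kappa$. We take
\[
C_+=\Omega(\zeta),\qquad C_-=-\Omega(\zeta^*).
\]
In $\C^-$ the rows of $\zeta$ and $\zeta^*$ in (\ref{Preal}) are $([j_0],\vec0)$ and $([j_0],-\vec1)$. Those given by Definition \ref{defT} and Lemma \ref{real} are $([j_0],\vec0)$ and $(\vec0,-\vec1)$. On $\R$ the two roots have the same height, and $S_t(\zeta)-S_t(\zeta^*)$ has the derivative $2\pi i\rho$. So $\zeta$ is the higher one in $\C^-$, and the two matrices are equivalent. In $\C^+$ we compare $([j_0],\vec1)$, $([j_0],\vec0)$ with $(\vec0,\vec1)$, $([j_0],\vec0)$, and now $\zeta^*$ is higher.

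(d) \emph{Real branch points.} There is one double root, and $f'\ne0$ there. So there is a conformal map $\psi(x)$, real on $\R$ and positive where the two roots are real and distinct, such that the vector of the principal past root is
\[
\Omega=e^{nS_0-\frac23n\psi^{3/2}}\big(\psi^{-1/4}v_0+\psi^{1/4}v_1\big),\qquad|\arg\psi|<\pi.
\]
Here the function $S_0$ and the vectors $v_0,v_1$ are analytic in $x$ and converge as $n\to\infty$. The sign of $\psi^{3/2}$ comes from Lemma \ref{ineq}(a), and we have chosen $\kappa$ so that the row of this root is $([j_0],\vec0)$. For a solution $y$ of Airy's equation put
\begin{align}\label{Airy}
\mathcal A[y]=2\sqrt\pi\,e^{nS_0}\Big(n^{1/6}y(n^{2/3}\psi)\,v_0-n^{-1/6}y'(n^{2/3}\psi)\,v_1\Big).
\end{align}
With $\omega=e^{2\pi i/3}$ we have $\Ai(u)=-\omega\Ai(\omega u)-\bar\omega\Ai(\bar\omega u)$. Call the two terms $y_+$ and $y_-$, in such a way that $y_\pm(n^{2/3}\psi(x))$ is recessive in a sector of $\C^\pm$. We use (\ref{Preal}) with $C_\pm=\pm\mathcal A[y_\pm]$.

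By the asymptotics of $\Ai$ in $|\arg u|<\pi$, the vector $C_+-C_-=\mathcal A[\Ai]$ equals $\Omega$ with relative error $O(1/n)$ away from $\psi\le0$. Similarly, on $\psi<0$ the $C_\pm$ agree to this order with those of case (c). These formulas for $C_\pm$ extend analytically through $\C^\pm$ to a neighbourhood of $\psi>0$. So $P$ has the required form. It reduces to case (c) near $\psi<0$, to case (b) near $\psi>0$, and to the block diagonal matrix from Lemma \ref{real} elsewhere.

(e) \emph{Non-real branch points.} By reflection it is enough to treat roots in $\C^+$. Let $\zeta_0$ be a past root of multiplicity $k$, and let $s_0=s(\zeta_0)$. For a real function $\sigma(z)$ put
\[
\phi^\sigma=S_t(z)-f(z)\,(x-X(z))-\frac{(x-X(z))^2}{2(t-\sigma)}.
\]
Then
\[
d\phi^\sigma=\frac{x-X}{t-\sigma}\Big(X_\sigma'\,dz-\frac{x-X}{2(t-\sigma)}\,d\sigma\Big).
\]
For $\sigma=s(z)$ we have $\phi^\sigma=\phi$, while $\phi^{s_0}$ is holomorphic. We join the two by $\sigma=s_0+\theta(s(z)-s_0)$, $0\le\theta\le1$.

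Near $(\zeta_0,x_0)$ the form in brackets is close to $\chi(\zeta_0)^2dz$. So all these functions have the same critical points and values, and at $x=x_0$ they have the same leading term (\ref{local}). We can therefore use one small disk for all $\theta$, with exits that move continuously. For a dense set of $x$ the $k$ levels are distinct. For such $x$ no ascending curve meets a second critical point in the disk, and so the oriented local graph does not depend on $\theta$.

For $\theta=0$ we are in the setting of the classical saddle point method \cite{Ph}. There the steepest ascent curves form a tree on the $k+1$ exits. Number the exits from $0$ to $k$, and let $\widehat E(x)$ be the incidence matrix of this tree without the column of the exit $0$. Let $\gamma_m$ be the counterclockwise arc of the circle that crosses the exit $m$ and joins the two adjacent valleys of $\Re\phi^{s_0}$. Put
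\begin{align}\label{Am}
\mathcal A_m(x)=\pm i\sqrt{\frac n{2\pi(t-s_0)}}\int_{\gamma_m}e^{n\phi^{s_0}}\,v(z)\sqrt{X'_{s_0}(z)}\,dz,\qquad m=1,\dots,k.
\end{align}
These vectors are analytic in $x$. The arc $\gamma_m$ is homologous to a sum of steepest descent curves, with coefficients equal to its intersection numbers with the ascent curves. Since $(\phi^{s_0})''=\kappa^2X'_{s_0}/(t-s_0)$ at a root, each descent curve contributes $\pm\Omega(\zeta)$ to leading order. The fixed endpoints give exponentially smaller terms. So, with one choice of sign in (\ref{Am}), near every $x_1\ne x_0$ that is close to $x_0$ we have
\[
[\mathcal A_1,\dots,\mathcal A_k]=\big[\Omega(\zeta)+O(n^{-1}e^{nh(\zeta)})\big]_\zeta\ \widehat E(x_1).
\]
We do this for each multiple past root, and keep the vector $\Omega(\zeta)$ for each simple one.

The matrix $\widetilde E(x)$ of Lemma \ref{stable} factors as $\widehat E(x)E_0$. Here $\widehat E$ is now block diagonal, with a block $1$ for each simple root, and $E_0$ is a constant matrix whose rows are differences of chosen ends. We multiply the row of our $p$ vectors by $E_0$, and take the result as the first $p$ columns of $P$. By Lemma \ref{stable} they have the required form.

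For a future root the exits are valleys. We integrate from the exit $0$ to the exit $m$, with the factor $\sqrt{n/(2\pi(s_0-t))}$. This contour is homologous to the path in the local tree, so the coefficient matrix is $-\widehat F^{-t}$. Multiplying by the constant matrix $F_0^{-t}$, where $\widetilde F=\widehat FF_0$, we get the last $q$ columns.
\end{proof}

\subsection{Asymptotic solution of the Riemann-Hilbert problem}

We can now prove our main result.

\begin{theorem}\label{main}
Assume {\rm(A)}. Every $x_0\in\C$ has a neighbourhood in which, uniformly as $n\to\infty$,
\begin{align}\label{mainformula}
D\,\Psi(x)=\big(I+O(1/n)\big)\,P(x),
\end{align}
where $P$ is the parametrix constructed in Lemma {\rm\ref{param}}. In particular $P(x)=W(x)T(x_0)$ if $x_0$ is neither real nor a branch point. Moreover, there is an $R$ such that
\[
D\,\Psi(x)=\big(I+O(1/(n|x|))\big)\,W(x)\qquad\mbox{uniformly for }|x|>R.
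\]
\end{theorem}

\begin{proof}
Choose $R$ large. Cover $|x|\le R$ by finitely many of the disks of Lemma \ref{param}. Divide $|x|\le R$ into finitely many closed cells with piecewise smooth boundaries, each inside one of the disks, so that no boundary contains a branch point. Let $P$ be the corresponding local parametrix on each cell, and let $P=W$ for $|x|>R$. Put $\mathcal R=D\Psi P^{-1}$.

By (\ref{J}), $\mathcal R$ is analytic inside the cells, and by (\ref{D}) it tends to $I$ at infinity. On the boundary between two cells its jump is $I+O(1/n)$, by (\ref{match}). The same holds on $|x|=R$, since $T(x)$ is equivalent to $I$ there. This includes the points $\pm R$, because all heights are distinct near them. On the two real rays $|x|>R$ the jump is $WJW^{-1}$, which is $I+O(e^{-cnx^2})$ by (\ref{Sinf}).

The contours do not depend on $n$. The jumps extend analytically, with the same estimates, to neighbourhoods of the bounded contours and to sectors around the rays. By the standard small norm estimate \cite[section 7]{DKMVZ} we get $\mathcal R(x)=I+O(1/(n(1+|x|)))$ uniformly. Finally, we may choose the cells so that $x_0$ lies in the interior of a cell that carries its own parametrix.
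\end{proof}

\section{Asymptotics of the polynomials}

We keep assumption (A), and let $1\le k\le p+q$. The first corollary contains the Plancherel-Rotach formulas.

\begin{corollary}\label{PR}
\begin{enumerate}
\item[\rm(a)] Let $x_0\in\C^-$ not be a branch point, and let $1\le j\le p$. Then near $x_0$
\[
D_kY_{k,j}(x)\,w_{1,j}(x)=\sum_\zeta\frac{e^{nS_t(\zeta)}}{\kappa\,(\zeta-z_k)}\,\big(1+O(1/n)\big).
\]
The sum is over the edges of the past tree of $x_0$ that contain $j$, with $\kappa$ chosen so that they point away from $j$. The same formula gives $D_kQ_k(x)$ if we sum over the edges that contain $0$, with $\kappa$ chosen so that they point to $0$.
\item[\rm(b)] Uniformly on compact subsets of the bulk, with $\zeta=z(x,t)$,
\[
D_kQ_k(x)=2e^{nh(\zeta)}\Big(\Re\frac{i\,e^{i\pi nN(x,t)}}{\chi(\zeta)(\zeta-z_k)}+O(1/n)\Big).
\]
\item[\rm(c)] Near a real branch point, $(D_kQ_k)_{k=1}^{p+q}=(I+O(1/n))\,\mathcal A[\Ai]$, with $\mathcal A$ as in {\rm(\ref{Airy})}.
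\end{enumerate}
\end{corollary}

\begin{proof}
Take the $j$th column of (\ref{mainformula}), or the sum of the first $p$ columns. In (a) we use that no entry of $v(\zeta)$ vanishes. In (b) and (c) we use that the first $p$ columns of (\ref{Preal}) add up to $C_+-C_-$.
\end{proof}

For the limiting curve, and for $x\in\C^-$ not a branch point, define
\[
u_j(x)=u_j(\bar x)=\max\{h(\zeta):\mbox{the edge of the past root $\zeta$ contains }j\},\qquad 0\le j\le p.
\]

\begin{corollary}\label{zeros}
Each $u_j$ extends to a subharmonic function on $\C$. For $1\le j\le p$ we have, counting zeros with multiplicity,
\[
\frac1n\sum_{Y_{k,j}(x)=0}\delta_x\to\frac1{2\pi}\Delta u_j,\qquad
\frac1n\sum_{Q_k(x)=0}\delta_x\to\frac1{2\pi}\Delta u_0
\]
in the vague topology. The limits do not depend on $k$, and they are supported on a locally finite union of analytic arcs. The first has compact support and mass $\nu_j$.
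\end{corollary}

\begin{proof}
Let $\Sigma$ consist of $\R$ and of all points where two roots have the same height. It is a locally finite union of analytic arcs. Outside $\Sigma$ one term dominates in Corollary \ref{PR}(a). So there $u_j$ is harmonic and does not depend on the choices made in the tree, and $\frac1n\log|D_kY_{k,j}w_{1,j}|\to u_j$. These subharmonic functions are locally uniformly bounded above, by Theorem \ref{main}. Hence they converge in $L^1_{\rm loc}$ to a subharmonic function, and their Laplacians converge. The same applies to $Q_k$. For $j\ge1$ and large $|x|$, $u_j$ is the height of the root near $z_j$, and (\ref{Sinf}) gives the last statement.
\end{proof}

The products $Y^{(1)}_{k,k'}Y^{(1)}_{k',k}$ are recurrence coefficients of the polynomials, see \cite{DelK1}.

\begin{corollary}\label{rec}
For $k\ne k'$ we have
\[
Y^{(1)}_{k,k'}Y^{(1)}_{k',k}=-\frac{c_kc_{k'}}{(z_k-z_{k'})^2}+O(1/n).
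\]
\end{corollary}

\begin{proof}
The root near $z_{k'}$ is $z_{k'}+c_{k'}/x+O(x^{-2})$. So the $(k,k')$ entry of the factor $I+O(1/x)$ in (\ref{D}) is $c_{k'}/((z_{k'}-z_k)x)+O(x^{-2})$. By Theorem \ref{main}, the $(k,k')$ entry of $DY^{(1)}D^{-1}$ is $c_{k'}/(z_{k'}-z_k)+O(1/n)$.
\end{proof}

\begin{remark}
The limits in Corollary \ref{rec} determine all the numbers $\lambda_{kk'}$ in the proof of Theorem \ref{exist}. So the spectral curve is unique up to a M\"obius change of $z$.
\end{remark}

\begin{remark}
Condition (\ref{nonres}) is the connectedness assumption of \cite[Assumption 2.3]{DelK2}. The temperature $T$ of that paper is absorbed here by dividing all positions by $\sqrt T$. So Theorem \ref{main} applies to the model of \cite{DelK2} at every temperature and every non-exceptional time, whatever the number of groups of paths.
\end{remark}

\section{Non-intersecting Brownian motions}

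By \cite[Theorem 4.3 and section 6]{DK}, the positions at time $t$ of the Brownian paths with variance parameter $1/n$ form a determinantal process with kernel
\[
K_n(x,y)=\frac{(\vec0,\vec1)\,\Psi_+^{-1}(y)\Psi_+(x)\,(\vec1,\vec0)^t}{2\pi i(x-y)}.
\]
The next corollary justifies the name limit shape for the objects of section 3.

\begin{corollary}
Assume {\rm(A)} and write $H(x)=h(z(x,t))$. For real $x$ and $y$ in a neighbourhood of a bulk point,
\[
e^{n(H(y)-H(x))}K_n(x,y)=\frac{\sin\big(\pi n(N(x,t)-N(y,t))\big)}{\pi(x-y)}+O(1).
\]
In particular $\frac1nK_n(x,x)=\rho(x,t)+O(1/n)$ there, and the local scaling limit is the sine kernel.
\end{corollary}

\begin{proof}
In case (c) of Lemma \ref{param}, the vector $T_+(\vec1,\vec0)^t$ has the entry $1$ at $\zeta$ and at $\zeta^*$, and zeros elsewhere. The vector $(\vec0,\vec1)$ is the row of $\zeta$ minus the row of $\zeta^*$. By Theorem \ref{main} we have $D\Psi_+=G\diag(e^{nS_t})T_+$, where $G$ and $G^{-1}$ are analytic and uniformly bounded in a fixed disk. So $G^{-1}(y)G(x)=I+O(x-y)$. For real $x$ the values of $S_t$ at $\zeta$ and $\zeta^*$ are $H(x)\pm i\pi N(x,t)$, and the formula follows.
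\end{proof}

Two situations are not covered by this paper. At an exceptional time there is a triple real root, and a local parametrix made of Pearcey integrals would be needed. If both (\ref{nonres}) and (\ref{small}) fail, then Theorem \ref{main} still applies whenever a spectral curve exists, but it need not exist. The paths may then separate into families that do not meet. For $p=q=2$ this regime and the transition to it were analysed in \cite{DelK1,DKZ}.

\end{document}
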